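# Domination Sets of Second-Order Contingent Derivatives in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order sensitivity results assume that the values of the second-order contingent derivative of a profile map have the domination property. The possible sets of arguments at which this assumption holds are determined for locally Lipschitz feasible set maps between Euclidean spaces, $m\ge2$ objectives, a closed convex pointed ordering cone with nonempty interior, and a nonzero first-order parameter direction $u$. If distinct proper exposed faces of the cone meet only at the origin, these sets are exactly the $G_\delta$ sets invariant under translation along $u$. For every other cone, including $R^3_+$, they are exactly the coanalytic sets with this invariance. The set on which the sensitivity formula itself holds is Borel for $m=2$, and can be any invariant coanalytic set for $m\ge3$.

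## 1. Introduction

Let $m\ge2$. To each parameter $x\in R^n$ we associate the problem

$$\text{(PVOP)}\qquad \min f(\omega,x)\quad\text{s.t. }\omega\in X(x)\subseteq R^p,\tag{1.1}$$

where $f$ takes values in $R^m$. Objective values are compared through a closed convex pointed cone $C\subseteq R^m$ with nonempty interior. We write $y\le y'$ if $y'-y\in C$. For $H\subseteq R^m$, the *section* of $H$ at $y$ is $H_y=H\cap(y-C)$, and

$$\mathrm{Min}_CH=\{y\in H\mid H_y=\{y\}\},\qquad \mathrm{WMin}_CH=\{y\in H\mid H\cap(y-\operatorname{int}C)=\emptyset\}.$$

The set $H$ has the *domination property* if $H\subseteq \mathrm{Min}_CH+C$. Equivalently, $H_y$ has a minimal point for every $y\in H$. The feasible set map, its profile map and the perturbation map are

$$G(x)=f(X(x),x),\qquad G_+(x)=G(x)+C,\qquad W(x)=\mathrm{Min}_CG(x).$$

Any map $G$ with nonempty values arises in this way, with $X=G$ and $f(\omega,x)=\omega$.

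Tanino [1], Shi [2] and Kuk et al. [3] compared the contingent derivatives of $G$ and $W$. Wang and Li [4] did so at second order. Fix $y_0\in W(x_0)$ and $(u,v)\in R^n\times R^m$, and abbreviate $D^{(2)}F(x_0,y_0,u,v)$ to $D^{(2)}F$. Their Theorem 4.10 gives

$$D^{(2)}W(x)=\mathrm{Min}_CD^{(2)}G(x)\tag{1.2}$$

under five assumptions. The last of these, which is also the main assumption of their Proposition 3.8 and Theorem 4.7, is that

$$P(x):=D^{(2)}G_+(x)$$

has the domination property for every $x\in\operatorname{dom}D^{(2)}G$. Formulas for other higher-order derivatives are given in [5–7]. Recently, Bao and Cao [8] obtained second-order formulas under recession conditions and uniform Henig efficiency.

The domination property has a literature of its own; see Hartley [9], Luc [10, 11] and Henig [12]. It holds when all sections are compact. For closed convex sets it is decided by the recession cone, and in general it can be restated in terms of $C$-complete sections.

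In the examples that Wang and Li use to show that their assumption is needed, it fails for all $x$ at once. This suggests asking what the sets

$$\Delta(G)=\{x\in R^n\mid P(x)\text{ has the domination property}\},\qquad \Theta(G)=\{x\in R^n\mid (1.2)\text{ holds}\}$$

can be. We know of no earlier work on this question.

For $u\neq0$ and locally Lipschitz $G$, we determine all possible sets $\Delta(G)$. There are two cases. If distinct proper exposed faces of $C$ meet only at $0$, a test on rays decides the domination property, and the sets $\Delta(G)$ are the $G_\delta$ sets invariant under translation along $u$. For all other cones, every invariant coanalytic set occurs, even under the first three assumptions of [4, Theorem 4.10]. For these cones and $n\ge2$, no condition that always defines a Borel set of arguments $x$ can therefore be equivalent to the domination property of $P(x)$. We also determine the possible sets $\Theta(G)$ when $m\ge3$.

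Section 2 contains definitions and standard facts. Section 3 gives criteria for the domination property and the two constructions that we need. Section 4 applies them to $\Delta(G)$ and $\Theta(G)$.

## 2. Preliminaries

Fix $e\in\operatorname{int}C$ and a subspace $Y$ with $R^m=Y\oplus Re$. Let $C^*$ be the cone of linear functionals that are nonnegative on $C$. Some element of $C^*$ is positive on $C\setminus\{0\}$. Hence compact sets have the domination property, order intervals are compact, and if a sum of elements of $C$ stays bounded, then so does each term. For a subset $S$ of a product space, put $S(\xi)=\{y\mid(\xi,y)\in S\}$.

**Definition 2.1** (see [13]). Let $F:R^n\to2^{R^m}$ and $y_0\in F(x_0)$.

(i) We write $y\in D^{(2)}F(x)$ if there are $h_k\to0^+$ and $(x_k,y_k)\to(x,y)$ with
$$y_0+h_kv+h_k^2y_k\in F(x_0+h_ku+h_k^2x_k).\tag{2.1}$$

(ii) We write $y\in D^{\flat(2)}F(x)$ if such $(x_k,y_k)$ exist for every sequence $h_k\to0^+$.

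(iii) The map $F$ is *locally Lipschitz* at $x_0$ if $F(x)\subseteq F(x')+\kappa\|x-x'\|B_{R^m}$ for some $\kappa$ and all $x,x'$ near $x_0$, where $B_{R^m}$ is the closed unit ball.

**Definition 2.2.** The map $G$ is *regular* if it has nonempty compact values, $G(x_0)=\{y_0\}$, it is locally Lipschitz at $x_0$, and $D^{(2)}G(x)=D^{\flat(2)}G(x)\ne\emptyset$ for all $x\in R^n$.

Compactness gives $G(x)\subseteq W(x)+C$, so regular maps satisfy assumptions (i)–(iii) of [4, Theorem 4.10].

A *face* of $C$ is a convex cone $E$ with $0\in E\subseteq C$ such that $c,c'\in C$ and $c+c'\in E$ imply $c,c'\in E$. Faces are closed, and a face strictly contained in another has smaller dimension. The smallest face $E(c)$ containing $c\in C$ has $c$ in its relative interior $\operatorname{ri}E(c)$ [14, Section 18]. The *proper exposed faces* are the sets $C\cap\ker\lambda$ with $\lambda\in C^*\setminus\{0\}$. They cover the boundary of $C$.

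**Definition 2.3.** The cone $C$ has *disjoint exposed faces* if any two distinct proper exposed faces meet only at $0$.

This holds for $m=2$, for Lorentz cones, and for cones whose boundary is smooth away from $0$. It fails for polyhedral cones with $m\ge3$, and for the cones of positive semidefinite matrices of order at least three.

A subset of a Euclidean space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. It is *coanalytic* if its complement is analytic. We use the following facts.

- Projections of $F_\sigma$ sets are $F_\sigma$, by $\sigma$-compactness.
- Projections of Borel sets and slices of analytic sets are analytic, and some analytic subset of $R$ is not Borel [15, Section 14].
- If $S$ is Borel and every $S(x)$ is $\sigma$-compact, then $\{x\mid S(x)\neq\emptyset\}$ is Borel. This is the Arsenin–Kunugui theorem [15, Theorem 18.18].

Let $T\subseteq[0,1]$ be the Cantor ternary set and $Q$ the set of left endpoints of its removed intervals. Since $Q$ is countable and dense in $T$, the space $T\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$ [15, Theorem 7.7]. The following classical device underlies Hurewicz's theorem on compact sets of rationals [15, Section 27].

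**Lemma 2.4.** *For every nonempty analytic $B\subseteq R^d$ there is a nonempty closed set $\Gamma\subseteq R^d\times T$ such that $\Gamma(\xi)\subseteq Q$ if and only if $\xi\notin B$.*

*Proof.* Take a continuous surjection $\theta:T\setminus Q\to B$, and let $\Gamma$ be the closure of $\{(\theta(t),t)\mid t\in T\setminus Q\}$. For $t\in T\setminus Q$, continuity shows that $(\xi,t)\in\Gamma$ exactly when $\xi=\theta(t)$. □

## 3. The Domination Property for Closed Upper Sets

We call $H\subseteq R^m$ an *upper set* if $H+C=H$. For a closed upper set, $\mathrm{WMin}_CH$ is the boundary of $H$. It consists of those $y\in H$ for which $y-e/j\notin H$ for every integer $j\ge1$.

**Proposition 3.1.** *For a closed upper set $H$, the following are equivalent:*

(i) *$H$ does not have the domination property;*

(ii) *$H_y=y-E$ for some $y\in H$ and some nonzero face $E$ of $C$;*

(iii) *$H_y-c\subseteq H$ for some $y\in H$ and some $c\in C\setminus\{0\}$.*

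*Proof.* Clearly (ii) implies (iii). Under (iii), $H_y$ has no minimal point, which gives (i).

Assume (i), and put $U=H\setminus(\mathrm{Min}_CH+C)$. Then $U\neq\emptyset$, and $H_y\subseteq U$ for $y\in U$. Call a pair $(y,E)$ admissible if $y\in U$, $E$ is a face and $H_y\subseteq y-E$. Such pairs exist, with $E=C$. Choose one for which $\dim E$ is least. Since $y$ is not minimal, $E\ne\{0\}$.

Let $z\in H_y$. As $E$ is a face, $H_z\subseteq z-E$. Choose $z'\in H_z$ for which the face $E'=E(z-z')\subseteq E$ has the largest dimension. If $z''\in H_{z'}$, then $E(z-z'')$ contains both $z-z'$ and $z'-z''$. By maximality it equals $E'$, so $z'-z''\in E'$. Thus $(z',E')$ is admissible, and hence $E'=E$.

It follows that $z-z'\in\operatorname{ri}E$. So the subset $z'+E$ of $H$ is a neighborhood of $z$ in $y+\operatorname{span}E$. Therefore $H_y=H\cap(y-E)$ is nonempty, open and closed in the connected set $y-E$. This proves (ii). □

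**Definition 3.2.** A *weakly minimal ray* of $H$ is a set $y-R_+c\subseteq H$ with $y\in\mathrm{WMin}_CH$ and $c\in C\setminus\{0\}$.

For Lorentz cones, these rays correspond to the past-endless null generators of achronal boundaries in relativity [16].

**Proposition 3.3.** *Let $H\neq R^m$ be a closed upper set. If $H$ has no weakly minimal ray, then it has the domination property. The converse holds if $C$ has disjoint exposed faces.*

*Proof.* Suppose that the domination property fails, and take $y$ and $E$ from Proposition 3.1(ii). If $E=C$, then $H\supseteq y-C+C=R^m$, which is excluded. Hence $E$ misses $\operatorname{int}C$, and $y$ is weakly minimal. Any nonzero $c\in E$ gives a weakly minimal ray.

Now let $C$ have disjoint exposed faces, and let $y-R_+c$ be a weakly minimal ray. Then $c\notin\operatorname{int}C$, so $c$ lies in exactly one proper exposed face $E$. Every $\lambda\in C^*$ with $\lambda(c)=0$ therefore vanishes on $E$. By the bipolar theorem, $-E\subseteq\operatorname{cl}(Rc+C)$. Since $H$ is closed and contains $y+Rc+C$, we obtain
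$$y-E\subseteq H.\tag{3.1}$$

Let $z\in H_{y-c}$. Then $y-z$ is a boundary point of $C$, so it lies in a proper exposed face. This face contains $c$, because $0\le c\le y-z$, and so it is $E$. By (3.1), $z-c\in H$. Hence $H_{y-c}$ has no minimal point. □

The next two examples show that the ray test applies to sets with unbounded sections, and that the assumption on $C$ is needed for the converse.

**Example 3.4.** Let $C=R^2_+$ and $H=\{y\mid y_2\ge-\exp y_1\}$. The section at the origin is unbounded. However, $H$ has no weakly minimal ray, so it has the domination property.

**Example 3.5** ($C$ does not have disjoint exposed faces). Let $C=R^3_+$ and
$$H=\{(0,-1/j,-j)\mid j=1,2,\dots\}+C.$$
This set contains $R^2_+\times R$ and is closed. The listed points are pairwise incomparable, so $H$ has the domination property. Nevertheless, $-R_+(0,0,1)$ is a weakly minimal ray.

We now place copies of this example along the Cantor set.

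**Proposition 3.6.** *Suppose that $C$ does not have disjoint exposed faces. Then there are a closed upper set $N$ and a vector $a$ such that, for every $t\in T$, one has $ta\in\mathrm{WMin}_CN$ and*
$$N_{ta}\subseteq\mathrm{Min}_CN+C\iff t\in Q.\tag{3.2}$$

*Proof.* Take $\lambda,\mu\in C^*\setminus\{0\}$ that expose different faces and satisfy $E:=C\cap\ker\lambda\cap\ker\mu\ne\{0\}$. They are linearly independent. After exchanging them if necessary, choose $a\in R^m$, $b\in C$ and $c\in\operatorname{ri}E$ with
$$\lambda(a)=1,\quad\mu(a)=-1,\qquad\lambda(b)=0,\quad\mu(b)=1.$$

For $t\in Q$, let $g(t)$ be half the length of the removed interval that starts at $t$. Put $g=0$ on $T\setminus Q$. Then
$$t'+g(t')\le\tfrac12(t'+t)\qquad\text{for }t',t\in T,\ t'<t.\tag{3.3}$$
Define
$$r_j(t)=ta-jc-\frac{g(t)}{j}\,b,\qquad N=\operatorname{cl}\big(\{r_j(t)\mid t\in T,\ j=1,2,\dots\}+C\big).$$

Fix $t\in T$. Since $c\in\operatorname{ri}E$, each $c'\in E$ satisfies $c'\le jc$ for large $j$. Thus every point of $ta-E$ lies above some $r_j(t)$. In particular, $ta-E\subseteq N$.

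Let $y\in N_{ta}$. Then $\lambda(y)\le t$, and $\varepsilon(y):=-t-\mu(y)\ge0$. Write $y=\lim(r_{j_k}(t_k)+c_k)$ with $c_k\in C$, where we may assume $t_k\to t'$. Applying $\lambda$ and $\mu$ gives
$$t'\le\lambda(y)\le t,\qquad\liminf_k\Big(t_k+\frac{g(t_k)}{j_k}\Big)\ge t+\varepsilon(y).\tag{3.4}$$
If $t'<t$, the last inequality contradicts (3.3). Hence $t'=\lambda(y)=t$. As $y\in N_{ta}$ was arbitrary and $\lambda$ is positive on $\operatorname{int}C$, the point $ta$ is weakly minimal.

If $\varepsilon(y)=0$, then $y\in ta-E$. If $\varepsilon(y)>0$, only finitely many pairs $(\tau,j)$ satisfy $g(\tau)/j\ge\varepsilon(y)/2$. By (3.4), a subsequence of $(t_k,j_k)$ is then constant, and its first entry is $t$. Consequently,
$$y\ge r_j(t)\quad\text{for some }j\text{ with }g(t)/j\ge\varepsilon(y).\tag{3.5}$$

For $t\notin Q$, the case $\varepsilon(y)>0$ is impossible by (3.5). So $N_{ta}=ta-E$, which has no minimal point.

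Let $t\in Q$ and $y\in N_{ta}$. Suppose first that $\varepsilon(y)>0$. Every $z\in N_y$ has $\varepsilon(z)\ge\varepsilon(y)$, so (3.5) places $N_y$ in finitely many order intervals. Thus $N_y$ is compact and has a minimal point. If $\varepsilon(y)=0$, then $y$ lies above some $r_j(t)\in N_{ta}$, and $\varepsilon(r_j(t))=g(t)/j>0$. The previous case then applies to $r_j(t)$. This proves (3.2). □

The next proposition preserves prescribed sections of an upper set and makes all other boundary points minimal. It uses the extremal Lipschitz extensions of McShane [17]. The averaging step is borrowed from the construction of strict subsolutions by Fathi and Siconolfi [18].

**Proposition 3.7.** *Let $N$ be a closed upper set. Let $S\subseteq R^d\times\mathrm{WMin}_CN$ be nonempty and closed, with $S\subseteq R^d\times(\bar y-C)$ for some $\bar y$. Then there is a Lipschitz function $\varphi:R^d\times Y\to R$ such that each set*
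$$H(\xi)=\{\eta+re\mid\eta\in Y,\ r\ge\varphi(\xi,\eta)\}$$
*is a closed upper set, and $H(\xi)$ has the domination property if and only if*
$$N_y\subseteq\mathrm{Min}_CN+C\quad\text{for all }y\in S(\xi).\tag{3.6}$$

*Proof.* Write $\zeta=(\xi,\eta)\in R^d\times Y$, and identify $(\xi,\eta+re)$ with $(\zeta,r)$. The cone
$$K=\{(\xi,y)\mid y-\|\xi\|e\in C\}$$
is the epigraph of the finite sublinear function
$$\gamma(\xi,\eta)=\|\xi\|+\min\{r\mid\eta+re\in C\}.$$
Since $C$ is pointed,
$$\gamma(\zeta)+\gamma(-\zeta)>0\quad\text{for }\zeta\ne0.\tag{3.7}$$
Let $\mathcal L$ be the class of real functions $\chi$ with $\chi(\zeta)-\chi(\zeta')\le\gamma(\zeta-\zeta')$ for all $\zeta,\zeta'$. These functions are Lipschitz, and their epigraphs are stable under addition of $K$. Call $(\zeta,\zeta')$ *tight* for $\chi$ if equality holds.

*Step 1: two extremal functions.* Put
$$\varphi^+(\xi,\eta)=\min\{r\mid\eta+re\in N\},\qquad\varphi^-(\zeta)=\sup_{(\zeta',r')\in S}\big(r'-\gamma(\zeta'-\zeta)\big).$$
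Since $N$ is a closed upper set different from $\emptyset$ and $R^m$, the function $\varphi^+$ is finite and belongs to $\mathcal L$. The set $S$ lies on its graph, so $\varphi^-\le\varphi^+$. Hence $\varphi^-$ is finite and belongs to $\mathcal L$. Its hypograph is $\operatorname{cl}(S-K)$.

The set $S-K$ is closed. Indeed, suppose that $(\xi_k,y_k)-(\xi_k',y_k')$ converges, where $(\xi_k,y_k)\in S$ and $(\xi'_k,y'_k)\in K$. Then
$$(\bar y-y_k)+(y_k'-\|\xi_k'\|e)+\|\xi_k'\|e$$
is a bounded sum of elements of $C$. So all the sequences are bounded, and we may pass to convergent subsequences.

Thus $(\xi,y)$ lies on the graphs of both $\varphi^+$ and $\varphi^-$ exactly when $y\in N$ and $y+\|\xi-\xi'\|e\le y'$ for some $(\xi',y')\in S$. Weak minimality of $y'$ forces $\xi'=\xi$. The common part of the two graphs is therefore
$$Z=\{(\xi,y)\mid y\in N_{y'}\text{ for some }y'\in S(\xi)\}.\tag{3.8}$$

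*Step 2: averaging.* The family $\mathcal F=\{\chi\in\mathcal L\mid\varphi^-\le\chi\le\varphi^+\}$ is separable for locally uniform convergence. Take a dense sequence $(\chi_j)$ and put
$$\varphi=\sum_{j\ge1}2^{-j}\chi_j\in\mathcal F.$$
Suppose that $\zeta\ne\zeta'$ and that $(\zeta,\zeta')$ is tight for $\varphi$. Then it is tight for every $\chi_j$, and hence for every member of $\mathcal F$. One such member is
$$\chi=\max\{\varphi^-,\ \varphi^+(\zeta')-\gamma(\zeta'-\cdot)\}.$$
Since $\chi(\zeta')=\varphi^+(\zeta')$, tightness gives $\chi(\zeta)=\varphi^+(\zeta')+\gamma(\zeta-\zeta')$. By (3.7), the second term in the maximum is smaller than this value at $\zeta$. Therefore
$$\varphi^-(\zeta)=\varphi^+(\zeta')+\gamma(\zeta-\zeta').$$
As $\varphi^\pm\in\mathcal L$, this yields $\varphi^-(\zeta)\ge\varphi^+(\zeta)$ and $\varphi^-(\zeta')\ge\varphi^+(\zeta')$. So both $(\zeta,\varphi(\zeta))$ and $(\zeta',\varphi(\zeta'))$ belong to $Z$.

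*Step 3: sections.* Every point of $H(\xi)$ lies above a boundary point $y=\eta+\varphi(\xi,\eta)e$. If $y'=\eta'+r'e\in H(\xi)_y$, then
$$\gamma(0,\eta-\eta')\le\varphi(\xi,\eta)-r'\le\varphi(\xi,\eta)-\varphi(\xi,\eta')\le\gamma(0,\eta-\eta').$$
Hence $y'$ is a boundary point, and the corresponding pair is tight. By Step 2, either $y'=y$ or $y,y'\in Z(\xi)$.

So $H(\xi)_y=\{y\}$ if $y\notin Z(\xi)$. If $y\in Z(\xi)$, then $H(\xi)_y=N_y$, because $Z(\xi)\subseteq N\subseteq H(\xi)$. All points of $Z(\xi)$ are boundary points of $H(\xi)$. It follows that $H(\xi)$ has the domination property exactly when $Z(\xi)\subseteq\mathrm{Min}_CN+C$. By (3.8), this is (3.6). □

## 4. Domination Sets and the Second-Order Contingent Derivative of the Perturbation Map

We begin with some standard properties of the derivatives.

**Lemma 4.1.** (i) *The maps $P$, $D^{(2)}G$ and $D^{(2)}W$ have closed graphs, and each $P(x)$ is an upper set.*

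(ii) *$\Delta(G)+Ru=\Delta(G)$ and $\Theta(G)+Ru=\Theta(G)$.*

(iii) *If $G$ is locally Lipschitz at $x_0$, there is $L>0$ such that $P(x)+L\|x-x'\|e\subseteq P(x')$ for all $x,x'$.*

*Proof.* Part (i) follows from (2.1), with a diagonal argument for closedness.

Replacing $h_k$ by $h_k-th_k^2$ in (2.1) shows that $D^{(2)}F(x+tu)=D^{(2)}F(x)+tv$ for every $F$ and every $t\in R$. This gives (ii).

For (iii), choose $L$ with $Le+\kappa B_{R^m}\subseteq C$. Then $G_+(z)+L\|z-z'\|e\subseteq G_+(z')$ for $z,z'$ near $x_0$. Apply this to $z=x_0+h_ku+h_k^2x_k$ and $z'=x_0+h_ku+h_k^2x'$. □

**Theorem 4.2.** *The set $\Delta(G)$ is coanalytic. If $C$ has disjoint exposed faces, it is Borel. If, in addition, $G$ is locally Lipschitz at $x_0$, it is a $G_\delta$ set.*

*Proof.* By Proposition 3.1(iii), $x\notin\Delta(G)$ exactly when there are $y\in P(x)$ and $c\in C\setminus\{0\}$ for which no $z$ satisfies
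$$z\in P(x),\qquad z\le y,\qquad z-c\notin P(x).\tag{4.1}$$
The quadruples $(x,y,c,z)$ satisfying (4.1) form an $F_\sigma$ set, whose projection along $z$ is again $F_\sigma$. Hence the complement of $\Delta(G)$ is a projection of a Borel set.

Let $C$ have disjoint exposed faces, and put
$$S=\{(x,y,c)\mid y\in\mathrm{WMin}_CP(x),\ c\in C,\ \|c\|=1,\ y-R_+c\subseteq P(x)\}.$$
By Proposition 3.3, the complement of $\Delta(G)$ is the union of the closed set $\{x\mid P(x)=R^m\}$ and the projection of $S$. The description of weakly minimal points at the start of Section 3 shows that $S$ is Borel and that each $S(x)$ is closed. The Arsenin–Kunugui theorem gives the second assertion.

Finally, let $G$ be locally Lipschitz at $x_0$. By Lemma 4.1(iii), $y-e/j\in P(x)$ implies $y'-e/(2j)\in P(x')$ for all $(x',y')$ near $(x,y)$. Thus $S$ is closed, and its projection is $F_\sigma$. □

For the converse results we assume $u\ne0$ and normalize the data. Adding an affine function of $x$ to $G(x)$, and changing $y_0$ and $v$ accordingly, translates the values of all three derivatives at a given argument by the same vector. This does not change $\Delta(G)$ or $\Theta(G)$. After an affine change of the parameter, we may therefore take
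$$x=(s,\xi)\in R\times R^d,\quad d=n-1,\qquad x_0=0,\quad y_0=0,\quad u=(1,0),\quad v=0.\tag{4.2}$$
A set $A$ with $A+Ru=A$ then has the form $R\times(R^d\setminus B)$. If $B=\emptyset$, the regular map $G\equiv\{0\}$ has $\Delta(G)=\Theta(G)=A$. So we may also assume that $B\ne\emptyset$.

**Theorem 4.3.** *Let $u\ne0$, and let $A\subseteq R^n$ satisfy $A+Ru=A$. Suppose that one of the following holds:*

(i) *$A$ is a $G_\delta$ set;*

(ii) *$A$ is coanalytic, and $C$ does not have disjoint exposed faces.*

*Then $A=\Delta(G)$ for some regular map $G$.*

*Proof.* In case (i), write $B=\bigcup_{j\ge1}B_j$ with $B_j$ closed. Since $m\ge2$, there are $c\in C\setminus\{0\}$ and $\lambda\in C^*\setminus\{0\}$ with $\lambda(c)=0$. Put
$$N=\{y\mid\lambda(y)\ge0\},\qquad S=\bigcup_{j\ge1}B_j\times\{-jc\}.$$
As $\mathrm{Min}_CN=\emptyset$, condition (3.6) holds exactly when $S(\xi)=\emptyset$, that is, when $\xi\notin B$.

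In case (ii), take $N$ and $a$ from Proposition 3.6 and $\Gamma$ from Lemma 2.4. Put
$$S=\{(\xi,ta)\mid(\xi,t)\in\Gamma\}.$$
By (3.2), condition (3.6) holds exactly when $\Gamma(\xi)\subseteq Q$, that is, when $\xi\notin B$.

In both cases Proposition 3.7 applies, with $\bar y$ a large multiple of $e$. It gives a function $\varphi$, with some Lipschitz constant $\ell$, such that $H(\xi)$ has the domination property if and only if $\xi\notin B$. It remains to realize $H$ as a derivative.

On the convex set $\{0<s\le1,\ \|\xi\|\le s,\ \|\eta\|\le s\}$, define
$$\psi(s,\xi,\eta)=s^2\varphi(\xi/s^2,\eta/s^2).$$
This function is $\ell$-Lipschitz in $(\xi,\eta)$. It is locally Lipschitz in $s$, with derivative bounded almost everywhere by
$$2s|\varphi(0)|+4\ell\|(\xi,\eta)\|/s\le2|\varphi(0)|+8\ell.$$
Hence $\psi$ is Lipschitz, and it extends to a Lipschitz function on $R\times R^d\times Y$ [17]. By continuity, $\psi(0)=0$. Put
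$$G(s,\xi)=\{s\omega+\psi(s,\xi,s\omega)e\mid\omega\in Y,\ \|\omega\|\le1\}.$$
This map is Lipschitz, has nonempty compact values, and satisfies $G(0)=\{0\}$. For $0<s\le1$ and $\|\xi\|\le s$,
$$s^{-2}G(s,\xi)=\{\eta+\varphi(\xi/s^2,\eta)e\mid\|\eta\|\le1/s\},\qquad s^{-2}G_+(s,\xi)\subseteq H(\xi/s^2).\tag{4.3}$$

Let $h_k\to0^+$ and $x_k=(\sigma_k,\xi_k)\to x=(\sigma,\xi)$. Then $h_ku+h_k^2x_k=(s_k,h_k^2\xi_k)$ with $s_k/h_k\to1$, so (4.3) applies for large $k$. Consequently, the sets $h_k^{-2}G(h_ku+h_k^2x_k)$ converge to $\partial H(\xi)$ in the Painlevé–Kuratowski sense. Thus
$$D^{(2)}G(x)=D^{\flat(2)}G(x)=\partial H(\xi),$$
and $G$ is regular. The inclusion in (4.3) gives $P(x)\subseteq H(\xi)$, while $P(x)\supseteq\partial H(\xi)+C=H(\xi)$. Hence $P(x)=H(\xi)$ and $\Delta(G)=A$. □

**Example 4.4.** Let $n=2$, $m=3$ and $u=(1,0)$. For $C=R^3_+$, Theorem 4.3 gives a regular map such that $P(\sigma,\xi)$ has the domination property exactly when $\xi$ is rational. It gives another for which $\Delta(G)$ is not Borel. For the Lorentz cone, both are impossible by Theorem 4.2. With that cone and a locally Lipschitz $G$, the domination property on a dense set of arguments implies it on a residual set.

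The following remark shows that neither convexity nor the single-valuedness assumed in [4] can be added to the conclusion of Theorem 4.3.

**Remark 4.5.** (i) Let $G_+$ have a convex graph, and let $\operatorname{dom}P\neq\emptyset$. By [19, Proposition 3.34], there is a closed convex cone $\mathcal K$ with $\operatorname{gph}P+\mathcal K\subseteq\operatorname{gph}P\subseteq\mathcal K$. If $(0,-c)\in\mathcal K$ for some nonzero $c\in C$, then no $P(x)$ has a minimal point. Otherwise, no $P(x)$ contains a ray with direction in $-C$, and Proposition 3.1 applies. So the domination property holds at all points of $\operatorname{dom}P$ or at none.

(ii) Let $G$ be regular, let $W$ be single-valued near $x_0$, and let $x\in\Delta(G)$. By [4, Proposition 3.6 and Remark 4.2], $\emptyset\ne\mathrm{Min}_CP(x)\subseteq D^{(2)}W(x)$. The computation in [4, (4.7)–(4.13)] shows that $y\le y'$ whenever $y\in D^{(2)}W(x)$ and $y'\in D^{(2)}G(x)$. Hence $D^{(2)}W(x)$ is a singleton, and $P(x)$ is a translate of $C$. By Lemma 4.1(iii), every $P(x')$ has compact sections. Thus $\Delta(G)=R^n$.

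We turn to the set on which formula (1.2) holds.

**Theorem 4.6.** *The set $\Theta(G)$ is coanalytic. If $m=2$, it is Borel.*

*Proof.* Put $M=D^{(2)}G$ and $V=D^{(2)}W$, so that $V(x)\subseteq M(x)$. The pairs $(x,y)$ with $y\in M(x)\setminus\mathrm{Min}_CM(x)$ form a projection of an $F_\sigma$ set, and hence an $F_\sigma$ set. It follows that $\{x\mid V(x)\not\subseteq\mathrm{Min}_CM(x)\}$ is $F_\sigma$, and that
$$S=\{(x,y)\mid y\in\mathrm{Min}_CM(x)\setminus V(x)\}$$
is Borel. The complement of $\Theta(G)$ is the union of the former set and the projection of $S$. This proves the first assertion.

Let $m=2$. We may assume $C=R^2_+$. Let $S'$ be the set of $(x,y)\in S$ such that $M(x)_{y+e/j}$ is unbounded for every $j\ge1$. Let $A'$ be the set of $x$ such that, for some rational point $q$, the section $M(x)_q$ is nonempty, bounded and disjoint from $V(x)$. Both sets are Borel, since they are obtained from $S$ and from projections of closed sets by countable Boolean operations.

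A nonempty compact section contains a minimal point, so $A'$ lies in the projection of $S$. If $(x,y)\in S\setminus S'$, the sections $M(x)_{y+e/j}$ are eventually compact and decrease to $\{y\}$. They are therefore eventually disjoint from $V(x)$. A rational $q$ with $y\le q\le y+e/j$, for large $j$, shows that $x\in A'$. So the projection of $S$ is the union of $A'$ and the projection of $S'$.

Let $(x,y)\in S'$. There are $z^j\in M(x)$ with $z^j\le y+e/j$ and $\|z^j\|\to\infty$. Along a subsequence, one coordinate tends to $-\infty$. Suppose that it is the first. Then no minimal point $y'$ of $M(x)$ has $y_2'>y_2$, since some $z^j$ would lie strictly below it. So $y$ is the unique minimal point with largest second coordinate. The other case is symmetric. Thus $S'(x)$ has at most two points, and the projection of $S'$ is Borel by the Arsenin–Kunugui theorem. □

**Theorem 4.7.** *Let $m\ge3$ and $u\ne0$, and let $A\subseteq R^n$ be coanalytic with $A+Ru=A$. Then there is a regular map $G$ such that $\Theta(G)=A$ and $D^{(2)}W(x)$ is a singleton for every $x$.*

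*Proof.* Use the normalization (4.2), take $\Gamma$ from Lemma 2.4, and enumerate $Q=\{q_1,q_2,\dots\}$. Put
$$\delta(\xi,t)=\min\{1,\operatorname{dist}((\xi,t),\Gamma)\}.$$
A compact base of $C$ has an exposed point, so there are $\lambda\in C^*$ and $c\ne0$ with $C\cap\ker\lambda=R_+c$. Since $m\ge3$, we can choose $a\in\ker\lambda\setminus Rc$. The segment $[-2a,-a]$ misses $C$. Hence, for small $\varepsilon>0$, the point $w=2a-\varepsilon e$ satisfies
$$\lambda(w)<0,\qquad ta-w\notin C\quad\text{for all }t\in T.\tag{4.4}$$

The function $s^2\delta(\xi/s^2,t)$ is locally Lipschitz, with bounded partial derivatives, on the convex set $\{0<s\le1,\ \|\xi\|\le s,\ 0\le t\le1\}$. Extend it to a Lipschitz function $\psi$ on $R\times R^d\times R$, and define
$$\begin{aligned}G(s,\xi)={}&\{s^2w\}\cup\{s^2ta+\psi(s,\xi,t)e\mid t\in T\}\\&\cup\{s^2q_ja-rc\mid j\ge1,\ \min\{js^2,|s|\}\le r\le|s|\}\\&\cup\{s^2ta-|s|c\mid t\in T\}.\end{aligned}\tag{4.5}$$
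All but finitely many segments in the third set lie in the fourth, so the values are compact. The functions $\min\{js^2,|s|\}$ are $2$-Lipschitz, so $G$ is locally Lipschitz at $0$. Also, $G(0)=\{0\}$.

For $h_k\to0^+$ and $x_k\to x=(\sigma,\xi)$, the sets $h_k^{-2}G(h_ku+h_k^2x_k)$ converge to the closed set
$$M(\xi)=\{w\}\cup\{ta+\delta(\xi,t)e\mid t\in T\}\cup\{q_ja-rc\mid j\ge1,\ r\ge j\},$$
because the rescaled fourth set in (4.5) escapes to infinity. Thus $G$ is regular and $D^{(2)}G(x)=M(\xi)$.

Let $0<s\le1$ and $\|\xi\|\le s$. The point $s^2w$ is the only point of $G(s,\xi)$ at which $\lambda$ is negative, so it is minimal. Every other point lies above a point of the fourth set, so all other minimal points belong to that set. Therefore $D^{(2)}W(x)=\{w\}$ for all $x$.

It remains to find the minimal points of $M(\xi)$. The point $w$ is minimal, and the points on the rays are not. If $\delta(\xi,t)>0$, then $ta+\delta(\xi,t)e$ lies in $q_ja-jc+\operatorname{int}C$ for $q_j$ close to $t$, so it is not minimal.

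The remaining points are $ta$ with $t\in\Gamma(\xi)$. Suppose that $y\in M(\xi)$ and $y\le ta$. By (4.4), $y\ne w$. Hence $\lambda(y)=0$ and $y\in ta-R_+c$. Since $a$ and $c$ are linearly independent, such a point $y\neq ta$ exists exactly when $t\in Q$. Consequently,
$$\mathrm{Min}_CD^{(2)}G(x)=\{w\}\cup\{ta\mid t\in\Gamma(\xi)\setminus Q\}.$$
So (1.2) holds exactly when $\Gamma(\xi)\subseteq Q$, that is, when $x\in A$. □

Combining these results gives the classification.

**Theorem 4.8.** *Fix $(x_0,y_0,u,v)$ with $u\ne0$. Let $G$ range over the feasible set maps that are locally Lipschitz at $x_0$ and satisfy $y_0\in W(x_0)$. Call $A\subseteq R^n$ invariant if $A+Ru=A$.*

(i) *If $C$ has disjoint exposed faces, the sets $\Delta(G)$ are exactly the invariant $G_\delta$ sets.*

(ii) *If $C$ does not have disjoint exposed faces, the sets $\Delta(G)$ are exactly the invariant coanalytic sets.*

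(iii) *If $m\ge3$, the sets $\Theta(G)$ are exactly the invariant coanalytic sets. If $m=2$, they are all Borel.*

*The same statements hold when $G$ ranges only over regular maps.*

*Proof.* Lemma 4.1(ii) and Theorems 4.2 and 4.6 show that the sets have the stated properties. Theorems 4.3 and 4.7 provide the required regular maps. □
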